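# Sharp sparsity limits for depth-based classification of relational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the depth-based network classification model of Zhang, Tian, Guan and Gel, link probabilities are of order $n^{-\gamma}$ and depend on the empirical depths of the nodes in the two classes. Their consistency theorem requires $\gamma<1/3$. We determine how far this range can be extended by any classifier, for fixed, compactly supported class distributions in $\mathbb R^p$ that give every hyperplane mass less than $1/2$. For the Mahalanobis and Tukey depths, consistent prediction is possible in some such model if and only if $\gamma<1$. For the projection depth, computed over all directions with the usual sample median, the condition is $\gamma<2-1/p$. Thus, for $p\ge2$ and specially constructed attributes, even an isolated node can be classified consistently. The reason is a sharp stability result for the projection depth of a sample of size $N$. Under the same assumptions, one additional observation changes it by $o_P(N^{-1/(2p)})$. For $p\ge 2$ and any $\kappa>1/(2p)$, there is a distribution, with atoms, for which it oscillates with the parity of $N$ by at least $N^{-\kappa}$, with probability tending to one.

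*AMS subject classifications:* 62H30, 62G30, 62G35

*Keywords:* Classification; Complex network; Data depth; Local sensitivity; Sparsity threshold

## 1. Introduction

Links between individuals can reveal much about their class labels. Since most observed networks are sparse, it matters how few links suffice for accurate classification. In block models the usual answer is that the expected degree must diverge, because an isolated node cannot be classified from the network [1]. Methods for networks with node attributes, such as network-based logistic regression [10] and message passing [2], likewise classify a node from its neighborhood.

Zhang, Tian, Guan and Gel [11] brought data depth into this problem. In their depth-based network classification (DNC) model, a link probability depends on the labels of its two endpoints and on their depths in the two empirical class distributions. For link probabilities of order $n^{-\gamma}$, their Theorem 1 asserts consistency of an approximate prediction rule when $0<\gamma<1/3$. The model has an unusual feature: each label affects all empirical depths, and hence all links. The approximate rule discards this effect, on the grounds that depth is continuous in the distribution.

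The size of the discarded effect is a local sensitivity in the sense of [5]. For the Mahalanobis and Tukey depths it is of order $1/N$ in a sample of size $N$. The projection depth [12] is more delicate, and its worst-case sensitivity over data sets is one [6]. The closest work we know is that of Ramsay and Spicker [7]. In fixed dimension, their results bound the sensitivity of projected medians and median absolute deviations by order $N^{-1}\ln N$, uniformly over directions. They require projected densities bounded below on a central range. Sensitivity at a random sample is also studied in [4], mainly for Gaussian mean estimation. The DNC model imposes no density condition, so these bounds do not settle its limits.

In this paper we show that, for compactly supported distributions giving every hyperplane mass less than $1/2$, the sharp sensitivity exponent of the projection depth is $1/(2p)$. We deduce that no classifier is consistent when $\gamma\ge2-1/p$. For $p\ge2$ and each smaller $\gamma$, we construct an attribute distribution under which, for suitable model coefficients, the links among the training nodes reveal the parity of a class size. That parity determines the missing label. When $1<\gamma<2-1/p$, the Bayes error in this example tends to zero, whereas the approximate rule with the true parameters has error tending to $1/2$.

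Section 2 gives the model, the prediction rules and the results. Section 3 describes the example, and Section 4 discusses its scope. The proofs are in the Appendix.

## 2. Limits of depth-based network classification

### 2.1. Background on data depth

The median Med of a law on $\mathbb R$ is the midpoint of its interval of medians. For a sample of even size, this is the usual average of the two middle observations. For a law $F$ on $\mathbb R^p$, $Z\sim F$ and $u\ne0$, put

$$m(u,F)=\operatorname{Med}(u^\top Z),\qquad s(u,F)=\operatorname{Med}|u^\top Z-m(u,F)|,\qquad O_u(x,F)=\frac{|u^\top x-m(u,F)|}{s(u,F)}.$$

Thus $s$ is the median absolute deviation (MAD). We consider the three depths defined in [11]:

- the Mahalanobis depth, $MhD(x,F)=\{1+(x-\mu_F)^\top\Sigma_F^{-1}(x-\mu_F)\}^{-1}$, where $\mu_F$ and $\Sigma_F$ are the mean and covariance;
- the Tukey depth $TD(x,F)$, the infimum of the masses of closed halfspaces containing $x$;
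- the projection depth, $PD(x,F)=\{1+\sup_{u\ne0}O_u(x,F)\}^{-1}$, which is called RPD in [11].

A depth that is undefined is set to zero.

**Definition 1.** A law on $\mathbb R^p$ is *admissible* if it has compact support and gives every hyperplane mass less than $1/2$.

The hyperplane condition keeps the MAD away from zero.

### 2.2. The model framework

Let $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n+1$, be independent and identically distributed, with

$$\pi(X_i)=P(Y_i=1\mid X_i),\qquad \operatorname{logit}\pi(X_i)=X_i^\top\beta. \tag{1}$$

Let $F$ and $G$ be the attribute laws in classes 1 and 0. Let $F_k$ and $G_k$ be their empirical versions among the first $k$ nodes. For a depth $D$, write

$$D_k^{ij}=\big(D(X_i,F_k),D(X_i,G_k),D(X_j,F_k),D(X_j,G_k)\big)^\top.$$

Given all attributes and labels, the directed links $a_{ij}\in\{0,1\}$, $i\neq j$, are independent, with logits

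$$\omega_{Y_iY_j}+\phi^\top D_{n+1}^{ij}. \tag{2}$$

This is the model on $n+1$ nodes from which the posterior of $Y_{n+1}$ is derived in the Appendix of [11].

**Assumption C1.** The laws $F$ and $G$ are admissible. These laws, $p$, $\beta$ and $\phi$ do not depend on $n$.

**Assumption C2.** There are constants $c_{kl}$ and $\gamma>0$ such that $\omega_{kl}=c_{kl}-\gamma\ln n$ for $k,l\in\{0,1\}$.

### 2.3. Prediction rules

Everything except $Y_{n+1}$ is observed. A rule is *consistent* if $P(\hat Y_{n+1}\ne Y_{n+1})\to0$. Let $R_n$ be the smallest error probability of any rule, including rules that know all parameters. Without the network, the smallest error is

$$R_0=\mathrm E\min\{\pi(X_1),1-\pi(X_1)\}>0.$$

Put $f(a,\lambda)=a\lambda-\ln(1+e^\lambda)$. The *approximate rule* of [11] predicts class 1 when

$$X_{n+1}^\top\hat\beta+\sum_e\{f(a_e,\hat\lambda_e^1)-f(a_e,\hat\lambda_e^0)\}>0. \tag{3}$$

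The sum is over the $2n$ ordered pairs containing node $n+1$. The logit $\hat\lambda_e^y$ is (2) with $Y_{n+1}=y$, estimated parameters, and $D_n$ in place of $D_{n+1}$.

We also use a *parity rule*, specified by two points $x_0,x_1$ and an exponent $\kappa'$. For $h\in\{0,1\}$, consider the class-1 training nodes with attribute $x_h$. Let $E_h$ be their average number of links to class-0 training nodes, or zero if there are no such nodes. Choose $\hat Y_{n+1}\in\{0,1\}$ so that

$$Y_1+\cdots+Y_n+\hat Y_{n+1}\ \text{is even}\quad\Longleftrightarrow\quad |E_0-E_1|>n^{-\kappa'}E_1. \tag{4}$$

This rule uses neither the attributes nor the links of the node being classified.

### 2.4. Theoretical properties

The first two results concern depth alone. Let $\hat F_N$ be the empirical law of $N$ independent observations from $F$. Let $\hat F_N^{+z}$ be the empirical law after a point $z$ is added.

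**Theorem 1.** *For every admissible $F$ on $\mathbb R^p$, $p\ge1$,*

$$\sup_{x,z\in\mathbb R^p}\big|PD(x,\hat F_N^{+z})-PD(x,\hat F_N)\big|=o_P(N^{-1/(2p)}).$$

For $p\ge2$, the exponent cannot be improved, even if $x$ is fixed and $z$ is simply the next observation.

**Theorem 2.** *Let $p\ge2$ and $\kappa>1/(2p)$. There is an admissible $F$, having atoms at two points $x_0$ and $x_1$, such that $PD(x_1,\hat F_N)=1/3+O_P(N^{-1/2})$ and, with probability tending to one,*

$$PD(x_0,\hat F_N)=\tfrac13\quad(N\text{ odd}),\qquad PD(x_0,\hat F_N)\le\tfrac13-N^{-\kappa}\quad(N\text{ even}).$$

For the network results, define

$$\gamma_*=\begin{cases}1,&D=MhD\text{ or }TD,\\ 2-1/p,&D=PD.\end{cases}$$

**Theorem 3.** *Under Assumptions C1 and C2, if $\gamma\ge\gamma_*$, then $\liminf_nR_n>0$. If in addition $\gamma>1$, then $R_n\to R_0$.*

**Theorem 4.** *(i) Suppose that Assumptions C1 and C2 hold, that $\gamma<1$, and that the $c_{kl}$ are not all equal. For each of the three depths, rule (3) is consistent whenever the estimation errors of $\beta,\phi,\omega$ tend to zero in probability.*

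*(ii) Let $D=PD$ and $p\ge2$, and let Assumption C2 hold with $\gamma<2-1/p$. Choose*

$$1/(2p)<\kappa<\kappa'<\min\{1/2,\,1-\gamma/2\}.$$

*Let $X_i$ have the law given by Theorem 2, and let $\beta=0$, $\phi_1\ne0$ and $\phi_2=0$. Then rule (4) is consistent for all values of $\phi_3$, $\phi_4$ and $c_{kl}$. If $\gamma>1$, node $n+1$ is isolated with probability tending to one, and rule (3) with the true parameters has error tending to $1/2$.*

Together, Theorems 3 and 4 show that **some model satisfying C1 and C2 admits a consistent rule if and only if $\gamma<\gamma_*$.**

Part (i) uses the likelihood-ratio argument familiar from block models [1]. Some separation condition is needed there, although none is stated in [11]. Indeed, if all $c_{kl}$ are equal and $\phi=0$, the network is independent of the labels.

## 3. The extremal example

### 3.1. Construction

Fix $p\ge2$ and $\kappa>1/(2p)$. Choose $\varepsilon\in(0,1/4)$ so that

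$$b=p-\varepsilon\qquad\text{satisfies}\qquad(1+\varepsilon)/(2b)<\kappa.$$

Let $e_1,\dots,e_p$ be the coordinate vectors. Put $\ell_1=e_1$, $\ell_j=e_1+e_j$ for $j\ge2$, and $t_k=k^{-\varepsilon}$.

Let $B$ be the law of $(T,W)$, where $T$ is uniform on $\{\pm0.9,\pm2\}$ and $W$ is independently uniform on the unit ball of $\mathbb R^{p-1}$. Its support consists of four parallel discs.

The construction depends on a large integer $k_0$, a number $L\in[0,1.1]$, and cut points

$$U_{j,k_0}=k_0^{-b},\qquad U_{j,k}\in J_k=\big((k+1)^{-b},k^{-b}\big)\quad(k>k_0).$$

The law $F$ has four components.

- **Teeth.** For $1\le j\le p$ and $k\ge k_0$, each of the points $\zeta=\pm t_k\ell_j$ has mass $U_{j,k}-U_{j,k+1}$. We call $k=k(\zeta)$ its index.
- **Copies.** Each tooth has two copies, $\zeta^+=e_1+3\zeta/2$ and $\zeta^-=-e_1+\zeta/2$. A copy is *inner* if its first coordinate lies in $(-1,1)$, and then has mass $k^{-5/4}$. Otherwise it is *outer* and has mass $k^{-5/4}+k^{-5/2}$.
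- **Markers.** With $x_0=-2e_1$ and $x_1=0.9e_1+Le_2$, each of $\pm x_0,\pm x_1$ has mass $1/k_0$.
- **Discs.** The remaining mass is spread uniformly on each of the four discs. Their weights are chosen so that each of the regions $z_1<-1$, $-1<z_1<0$, $0<z_1<1$ and $z_1>1$ has total mass $1/4$.

Opposite discs receive equal weights. As $k_0\to\infty$, $F$ tends to $B$ in total variation, uniformly in $L$ and the cut points. Every hyperplane has $B$-mass at most $1/4$, so $F$ is admissible for large $k_0$.

We take $k_0$ large enough that $3t_{k_0}\le0.01$, that $F\ge0.9B$, and that the comparisons with $B$ in Steps 3 and 4 of the proof hold. The cut points are chosen next, and $L$ last.

### 3.2. The role of parity

In directions near $e_1$, the sample median falls among teeth of index roughly $K=N^{1/(2b)}$. The copies are dilations of the teeth about $x_0$, with ratios $3/2$ and $1/2$. Their masses are arranged so that the outlyingness of $x_0$ is exactly 2 when the median falls on a tooth. This is what happens when $N$ is odd.

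When $N$ is even, the median can instead fall in a gap between teeth. This reduces the MAD and raises the outlyingness. In any one direction it is unlikely, but a hyperplane can cut the $p$ rays in roughly $K^p\gg\sqrt N$ ways. The proof shows that one of these cuts halves the sample exactly, and the supremum over directions finds it.

## 4. Discussion

Under Assumption C1, the range $\gamma<1/3$ extends to $\gamma<\gamma_*$ in suitable models, and no further in any model. The example also shows that continuity of depth does not justify replacing $D_{n+1}$ by $D_n$ in the posterior. By Theorem 1 their difference tends to zero uniformly, yet the replacement changes the limiting error from $0$ to $1/2$.

Consistency beyond $\gamma=1$ is an extremal phenomenon. The bound (A.6) rules it out whenever adding a node changes the depths by $O_P(n^{-1/2})$. By (A.2), this includes projection depth computed from a fixed finite set of directions. The same bound rules it out if links are generated from $D_n$ instead of $D_{n+1}$.

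Our example has atoms, depends on the target exponent, and uses the midpoint definition of the sample median. We have not determined the sharp exponents for bounded densities or for one-sided medians. Distributions with half their mass on a hyperplane, which include those with a binary attribute, are outside Assumption C1.

## Appendix

Throughout, "whp" means with probability tending to one, and $c,C$ are positive constants independent of the sample size. Halfspaces and slabs, with or without their boundaries, form a Vapnik–Chervonenkis class. Hence [9]

$$\sup_{u,I}\big|(\hat F_N-F)\{z:u^\top z\in I\}\big|=O_P(N^{-1/2}), \tag{A.1}$$

where $I$ ranges over all intervals. We also use that moving every point of a univariate law by at most $\delta$ moves its median by at most $\delta$ and its MAD by at most $2\delta$.

### Proof of Theorem 1

**Step 1. A distribution-free bound in one direction.** Let $z_{(1)}\le\dots\le z_{(N)}$ be an ordered sample from any law on $[-M,M]$, with $N$ large. Put $h=\lfloor N/2\rfloor$. Let $d_k$ be the $k$th smallest of the numbers $|z_{(i)}-z_{(h)}|$, and define

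$$\Lambda=(z_{(h+2)}-z_{(h)})+(d_{h+2}-d_h).$$

Both before and after a point is added, the median lies in $[z_{(h)},z_{(h+2)}]$, and the median distance from $z_{(h)}$ lies in $[d_h,d_{h+2}]$. Adding a point therefore changes the median by at most $\Lambda$ and the MAD by at most $2\Lambda$.

We have

$$d_k=\min_{1\le i\le N-k+1}\max\{z_{(h)}-z_{(i)},\ z_{(i+k-1)}-z_{(h)}\}.$$

With $h'=\lfloor0.3N\rfloor$, define for $l=0,1,2$

$$\begin{aligned}
\Psi_l^1&=z_{(h+l)},\\
\Psi_l^2&=\min_{i\le h'}\max\{2z_{(h+l)}-z_{(i)},\ z_{(i+h-1+l)}\},\\
\Psi_l^3&=\min_{j>N-h'}\max\{z_{(j)}-2z_{(h-l)},\ -z_{(j-h+1-l)}\}.
\end{aligned}$$

Each is nondecreasing in $l$. If the minimum defining $d_h$ is attained at some $i\le h'$, then

$$\Psi_0^2=d_h+z_{(h)},\qquad\Psi_2^2\ge d_{h+2}+z_{(h)}.$$

Otherwise the minimizing window ends at $j=i+h-1>N-h'$, and

$$\Psi_0^3=d_h-z_{(h)},\qquad\Psi_2^3\ge d_{h+2}-z_{(h)}.$$

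In both cases, $\Lambda\le\sum_{r=1}^3(\Psi_2^r-\Psi_0^r)$.

We claim that the laws of $\Psi_0^r$ and $\Psi_2^r$ are within $CN^{-1/2}$ in total variation. Represent the sample as the quantile transform of uniform order statistics $V_{(i)}$. Then $\Psi_l^1$ and $\Psi_l^2$ are functions, not depending on $l$, of the two blocks

$$(V_{(i)})_{i\le h'}\qquad\text{and}\qquad(V_{(i+l)})_{h\le i<h+h'}.$$

Let $q$ and $q'$ be the numbers of omitted points between the blocks and above the second block. Both equal $0.2N+O(1)$. Let $\xi$ and $\xi'$ be the lengths of the corresponding gaps in $[0,1]$. The joint density of the blocks is $N!\,\xi^q\xi'^{q'}/(q!\,q'!)$.

Increasing $l$ by one gives the likelihood ratio $q'\xi/\{(q+1)\xi'\}$. The ratio $\xi/\xi'$ is distributed as a ratio of independent gamma variables with shapes $q+1$ and $q'+1$. The likelihood ratio therefore has second moment

$$\frac{(q+2)q'}{(q+1)(q'-1)}=1+O(N^{-1}).$$

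This proves the claim for $r=1,2$. For $r=3$, the reflected calculation applies to $(V_{(j)})_{j>N-h'}$ and $(V_{(j-h+1-l)})_{j>N-h'}$. The latter block contains $V_{(h-l)}$.

Consequently, for every bounded nondecreasing $\psi$, the nonnegative variable $\Gamma_\psi=\sum_r\{\psi(\Psi_2^r)-\psi(\Psi_0^r)\}$ satisfies the first of the bounds

$$\mathrm E\Gamma_\psi\le C\|\psi\|_\infty N^{-1/2},\qquad \mathrm E\Lambda\le CMN^{-1/2}. \tag{A.2}$$

The second follows by taking $\psi$ to be the identity truncated at $\pm3M$.

**Step 2. Improvement for a fixed law.** We show that, for any positive sequence $\delta_N\to0$,

$$\sqrt N\,\delta_N\,P(\Lambda\ge\delta_N)\to0. \tag{A.3}$$

The interior of a median interval has no mass. By Hoeffding's inequality, $z_{(h)}$ is thus within any fixed distance of one of the two endpoints of that interval, except with exponentially small probability. The same holds for the $h$th smallest distance from either endpoint, with respect to the median interval of that distance.

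Hence there is a fixed set $\mathcal S$ of at most ten points with the following property. For each $\eta>0$, the three numbers $z_{(h)}$ and $d_h\pm z_{(h)}$ lie within $\eta$ of $\mathcal S$, except with exponentially small probability.

Let $\psi(t)$ be the length of the part of the $2\eta$-neighborhood of $\mathcal S$ to the left of $t$. Then $0\le\psi\le40\eta$. If $\Lambda\ge\delta_N$, some interval $[\Psi_0^r,\Psi_2^r]$ has length at least $\delta_N/2$ and starts at one of those three numbers. For large $N$ this gives $\Gamma_\psi\ge\delta_N/2$, outside the exceptional event. By (A.2) and Markov's inequality, the upper limit in (A.3) is at most $C\eta$. Let $\eta\to0$.

**Step 3. All directions.** Let $F$ be supported in the ball of radius $M$. Let $\Lambda(u)$ be computed from the sample projected on the unit vector $u$. This function is $6M$-Lipschitz. If its maximum is at least $2\delta$, with $\delta$ small, then it is at least $\delta$ on a set of normalized spherical measure at least $c\delta^{p-1}$. Therefore

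$$P\Big\{\sup_u\Lambda(u)\ge2\delta\Big\}\le\frac{C}{\delta^p\sqrt N}\int\sqrt N\,\delta\,P\{\Lambda(u)\ge\delta\}\,du.$$

Take $\delta=\tau N^{-1/(2p)}$ for any fixed $\tau>0$. The integrand is bounded by (A.2) and tends to zero by (A.3). Thus $\sup_u\Lambda(u)=o_P(N^{-1/(2p)})$.

There is $\lambda>0$ such that every closed slab of half-width $\lambda$ has $F$-mass at most $1/2-\lambda$. Otherwise, by compactness, a sequence of such slabs would shrink to a hyperplane of mass at least $1/2$. By (A.1), whp all MADs in unit directions are at least $\lambda$, both before and after any point is added.

Finally, $PD$ is the infimum over unit $u$ of $s/(s+|u^\top x-m|)$. On $s\ge\lambda$, this expression is $1/\lambda$-Lipschitz in each of $m$ and $s$, uniformly in $x$. ∎

### Proof of Theorem 2

Use the law in Section 3.1 and put $K=N^{1/(2b)}$. We write $x\simeq y$ if $x/y$ lies between $(\ln N)^{-C}$ and $(\ln N)^C$. For the sample $Z_1,\dots,Z_N$, define

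$$S=N/2-\#\{i:Z_{i1}<0\}.$$

The count is binomial with success probability $1/2$. Hence whp

$$\sqrt N/\ln N\le|S|\le\sqrt N\ln N. \tag{A.4}$$

On this event put $\sigma=\operatorname{sign}S$ and $k_*=(pN/|S|)^{1/b}$, so that $k_*\simeq K$.

**Step 1. Exact halving.** We choose the cut points so that, whp along even $N$, there are indices $k_1,\dots,k_p$ with the following properties:

(a) $|k_j/k_*-1|\le1/(100p)$ for every $j$;

(b) exactly $|S|$ observations lie in $\bigcup_j\{\sigma t_k\ell_j:k\ge k_j\}$;

(c) for every $j$, both $\sigma t_{k_j}\ell_j$ and $\sigma t_{k_j-1}\ell_j$ occur in the sample.

We use the second-moment method, as is done for exact partitions of random integers in [3].

Temporarily take the $U_{j,k}$, $k>k_0$, independent and uniform on $J_k$. Give each observation falling on the teeth of one of the $2p$ rays an independent uniform mark in $(0,k_0^{-b})$. Place it at index $k$ if its mark lies in $[U_{j,k+1},U_{j,k})$. Given the cut points, this generates the correct law.

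On the ray through $\sigma\ell_j$, let $n_{j,k}$ be the number of marks in $J_k$. Let $\xi_{j,k}$ be the number of these below $U_{j,k}$, and put $M_j(k)=\sum_{i>k}n_{j,i}$. The number of observations on this ray with index at least $k$ is $M_j(k)+\xi_{j,k}$.

Condition on $S$ and all cell counts. By exchangeability of a cut point and the marks in its cell, the $\xi_{j,k}$ are independent and uniform on $\{0,\dots,n_{j,k}\}$.

Let $\mathcal G_N$ be the event that (A.4) holds and that, on all $2p$ rays and for $K/\ln N\le k\le K\ln N$, the counts $n_{j,k}$ and $M_j(k)$ are within relative error $1/\ln N$ of their unconditional means. These means are asymptotic to $bNk^{-b-1}$ and $Nk^{-b}$, and both exceed a positive power of $N$. Chernoff's inequality and a union bound give $P(\mathcal G_N)\to1$. This event is independent of the cut points.

Work conditionally on $S$ and the cell counts, within $\mathcal G_N$. Put

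$$w=bNk_*^{-b-1}\simeq K^{b-1},\qquad H=\lfloor k_*/\ln^3N\rfloor.$$

For each integer $1\le q\le\ln^2N$, form a family of $H^{p-1}$ tuples as follows. Choose $k_1,\dots,k_{p-1}$ freely in $\lceil k_*\rceil+2qH+\{1,\dots,H\}$. Then let $k_p$ be the smallest index for which

$$\tau:=|S|-\sum_{j=1}^pM_j(k_j)\ge(p-1)w/2.$$

For $j<p$ we have $M_j(k_j)\sim|S|/p$, and $w=o(|S|)$. Monotonicity of $M_p$ gives $k_p\sim k_*$, uniformly over the tuples. Thus (a) holds and every $n_{j,k_j}\sim w$. By minimality of $k_p$,

$$(p-1)w/2\le\tau\le(p+1)w/2+o(w).$$

For tuples in different families, the sums $\sum_{j<p}M_j(k_j)$ differ by more than $2w$. Their last indices must therefore differ as well. So different families involve disjoint sets of the variables $\xi_{j,k}$.

Call a tuple a *hit* if $\sum_j\xi_{j,k_j}=\tau$ and $0<\xi_{j,k_j}<n_{j,k_j}$ for all $j$. A hit satisfies (b) and (c).

Since $N$ is even, $\tau$ is an integer. Also $\tau/p$ lies between $w/4$ and $(3/4+o(1))w$. If the first $p-1$ variables lie within $w/(8p)$ of $\tau/p$, exactly one value of the last variable produces a hit. Each tuple is thus a hit with probability at least $c/w$.

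Two distinct tuples differ in some coordinate. Conditioning on all variables except their two variables in that coordinate shows that both are hits with probability at most $2/w^2$. The number $Q$ of hits in a family consequently satisfies

$$\mathrm EQ\ge cH^{p-1}/w\simeq K^\varepsilon\to\infty,\qquad \mathrm EQ^2\le\mathrm EQ+2(H^{p-1}/w)^2\le C(\mathrm EQ)^2.$$

Hence $P(Q>0)\ge c$. By independence of the families,

$$P(\mathcal G_N\text{ and no hit})\le(1-c)^{\lfloor\ln^2N\rfloor}.$$

This bound is summable over even $N$. By Fubini's theorem, for almost every choice of cut points the conditional failure probability tends to zero. Fix one such choice. It works for every $L$, since $L$ affects neither $S$ nor the counts on the teeth.

**Step 2. Directions near $e_1$.** Write $u=(1,v)$ and $r=\|v\|$, and suppose $r\le1/2$. Then $u^\top\ell_j\in[1/2,3/2]$. On the support of $F$, apart from the origin, $u^\top z$ has the sign of $z_1$. Copies, markers and discs project outside $(-0.35,0.35)$. The outer discs and $\pm x_0$ project outside $(-1.5,1.5)$.

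For $0<|m|\le0.01$, consider

$$I_m=[-1+m/2,\ 1+3m/2],$$

which has center $m$ and half-length $1+m/2$. For a tooth $\zeta$,

$$u^\top\zeta^+\in I_m\iff u^\top\zeta\le m,\qquad u^\top\zeta^-\in I_m\iff u^\top\zeta\ge m.$$

Compare the slab $\{u^\top z\in I_m\}$ with $\{|z_1|<1\}$, which has mass $1/2$. For each tooth projecting strictly between $0$ and $m$, the slab gains the outer copy and loses the inner one. If $u^\top\zeta=m$, both copies lie on its boundary.

Let $\Sigma$ be the sum of $k(\zeta)^{-5/2}$ over the teeth projecting strictly between $0$ and $m$. Then

$$\begin{aligned}
F\{u^\top z\in\operatorname{int}I_m\}&\le\tfrac12+\Sigma-\sum_{\zeta:\,u^\top\zeta=m}k(\zeta)^{-5/4}&&(r\le1/2),\\
F\{u^\top z\in I_m\}&\ge\tfrac12+\Sigma&&(r\le0.05).
\end{aligned} \tag{A.5}$$

In the second line we used that the inner discs and $\pm x_1$ project into $[-0.955,0.955]$.

If $|m|\simeq K^{-\varepsilon}$, then $\Sigma\simeq K^{-3/2}$, and any tooth projecting to $m$ has $k(\zeta)^{-5/4}\simeq K^{-5/4}$. The sampling error in (A.1) is of order $N^{-1/2}=K^{-b}$, with $b>3/2$. So whp, simultaneously for all such $u$ and $m$:

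- if a tooth projects to $m$, fewer than half the observations project into the interior of $I_m$;
- if $r\le0.05$, more than half project into $I_m$.

*Odd $N$.* The projected median $m$ is the $(|S|+1/2)$th closest projection to zero among those of sign $\sigma$. For either sign, the numbers of observations on teeth of index at least $K\ln N$ and at least $K/\ln N$ are whp asymptotic to $p\sqrt N(\ln N)^{-b}$ and $p\sqrt N(\ln N)^b$, respectively. By (A.4),

$$\tfrac12(K\ln N)^{-\varepsilon}\le|m|\le\tfrac32(K/\ln N)^{-\varepsilon}$$

for all $r\le1/2$. In particular, $m$ is the projection of a tooth. Hence the MAD is at least $1+m/2$, with equality when $v=0$. Since $|u^\top x_0-m|=2+m$, whp

$$\sup_{r\le1/2}O_u(x_0,\hat F_N)=2.$$

*Even $N$.* Take indices satisfying (a)–(c), and put $\bar t_k=(t_k+t_{k-1})/2$. Define $u=(1,v)$ by $u^\top\ell_j=\bar t_{k_1}/\bar t_{k_j}$, and set $m=\sigma\bar t_{k_1}$. Property (a) gives $r\le0.05$ for large $N$.

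The two teeth in (c) project to $m\pm g_j$, where $g_j\simeq K^{-1-\varepsilon}$. Put $g=\min_jg_j$. No tooth projects into $(m-g,m+g)$, and both endpoints are projections of observations. By (b), exactly $N/2$ observations project below $m$. The sample median is therefore $m$.

Every copy projects at distance at least $g/2$ from the endpoints of $I_m$, and so do the other components of $F$. Shortening $I_m$ by $g/2$ at each end loses no observation. Thus the MAD is at most $1+(m-g)/2$, and

$$O_u(x_0,\hat F_N)\ge\frac{2+m}{1+(m-g)/2}\ge2+g/2.$$

Since $g\simeq N^{-(1+\varepsilon)/(2b)}$ and $(1+\varepsilon)/(2b)<\kappa$, the assertion for even $N$ follows.

**Step 3. Intermediate directions.** Move every tooth to $0$ and every copy $\zeta^\pm$ to $\pm e_1$. The resulting law is centrally symmetric and has an atom at zero. By (A.1), whp all projected medians of the moved sample are zero. For $r\le1$, projections have moved by at most $3t_{k_0}$. Hence whp $|m(u,\hat F_N)|\le0.01$ for all $r\le1$.

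For $r\le1/2$, the slab $|u^\top z|\le0.95$ misses all mass in $|z_1|>1$ and all inner copies. Its mass is thus uniformly below $1/2$. So whp, throughout this range, the MAD is at least $0.94$ and

$$O_u(x_1,\hat F_N)\le1.46/0.94<1.9.$$

For $r\ge1/2$, symmetry gives

$$B\{|u^\top z|\le1.1\}=\tfrac12P\{rW_1\in[-2,0.2]\cup[0.9,3.1]\}\le\tfrac12-c_p$$

for some $c_p>0$ depending only on $p$. Indeed, the probability is continuous in $r$, is less than one for each $r\ge1/2$, and tends to zero as $r\to\infty$. For large $k_0$, the same bound holds for $F$ with $c_p/2$. Thus whp, for all $1/2\le r\le1$, the MAD is at least $1.09$ and

$$O_u(x_h,\hat F_N)\le2.01/1.09<1.9,\qquad h=0,1.$$

**Step 4. Remaining directions and the choice of $L$.** Up to scaling, the remaining directions lie in the set $\mathcal D$ of unit vectors with $|u_1|\le\rho:=(1-u_1^2)^{1/2}$.

For $u\in\mathcal D$, let $I$ be the interval $|t|\le2|u_1|+0.9\rho$. Every point of $I$ is within $0.9\rho$ of a possible value of $Tu_1$. The projected density of $B$ is therefore bounded below on $I$, uniformly in $u$. The projected mass of $I$ is at least $P(|W_1|\le0.9)\ge0.9$, because $|W_1|$ has a nonincreasing density on $[0,1]$.

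Since $F\ge0.9B$, the projection $\nu$ of either $B$ or $F$ satisfies $\nu(I)\ge0.8$ and dominates $c$ times Lebesgue measure on $I$. Here $c$ depends only on $p$.

Suppose a law $\nu'$ differs from $\nu$ by at most $\delta\le0.1$ on every interval. Both medians lie in $I$, and the open interval between them has $\nu$-mass at most $\delta$. They thus differ by at most $\delta/c$. Applying the same argument to distances from the median of $\nu$ shows that the MADs differ by at most $2\delta/c$.

The MADs of $B$ in unit directions are bounded away from zero. It follows that, uniformly over $u\in\mathcal D$ and $\|x\|\le2$,

$$O_u(x,F)-O_u(x,B)\to0\quad(k_0\to\infty),\qquad O_u(x,\hat F_N)-O_u(x,F)=O_P(N^{-1/2}).$$

The first limit is also uniform in $L$ and the cut points.

We have $m(u,B)=0$, and Step 3 gives $s(u,B)\ge1.1|u_1|$. Hence $O_u(x_0,B)\le2/1.1$. For large $k_0$, whp $O_u(x_0,\hat F_N)<1.9$ throughout $\mathcal D$. Together with Steps 2 and 3, this proves the assertion for odd $N$.

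Finally, put $\Omega(L)=\sup_{u\in\mathcal D}O_u(x_1,F)$. This is continuous in $L$, because changing $L$ only moves the markers $\pm x_1$. At $L=0$ we have $O_u(x_1,B)\le0.9/1.1$, so $\Omega(0)<2$ for large $k_0$. At $L=1.1$ we have

$$O_{e_2}(x_1,B)=1.1/\operatorname{Med}|W_1|\ge2.2,$$

so $\Omega(1.1)>2$. Choose $L$ with $\Omega(L)=2$. By Step 3, whp the directions outside $\mathcal D$ contribute less than $1.9$. Therefore $\sup_uO_u(x_1,\hat F_N)=2+O_P(N^{-1/2})$. ∎

### Proof of Theorem 3

Let $\Delta_n$ be the largest change in $D(X_i,F_n)$ or $D(X_i,G_n)$, over $i\le n+1$, when $X_{n+1}$ is added to the corresponding class. Given the training labels, the classes are independent samples from $F$ and $G$. Whp both sizes are of order $n$.

For $TD$, every halfspace mass changes by $O_P(n^{-1})$, uniformly, so $\Delta_n=O_P(n^{-1})$. For $MhD$, the same holds because the means and covariances change by $O_P(n^{-1})$ and the limiting covariances are nonsingular. For $PD$, Theorem 1 gives $\Delta_n=o_P(n^{-1/(2p)})$.

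Condition on $\mathcal X=(X_1,\dots,X_{n+1},Y_1,\dots,Y_n)$. Let $P_y$ be the conditional law of the network when $Y_{n+1}=y$. All logits equal $-\gamma\ln n+O(1)$. In this range the second derivative of $\ln(1+e^\lambda)$ is of exact order $n^{-\gamma}$. The Kullback–Leibler divergence between Bernoulli laws with logits $\lambda,\lambda'$ is therefore of exact order $n^{-\gamma}(\lambda-\lambda')^2$.

Under $P_0$ and $P_1$, the logits differ by $O(\Delta_n)$ for pairs of training nodes and by $O(1)$ for the other $2n$ pairs. Thus

$$\mathrm{KL}(P_0,P_1)\le C\big(n^{2-\gamma}\Delta_n^2+n^{1-\gamma}\big). \tag{A.6}$$

With $\pi=\pi(X_{n+1})$, the conditional Bayes error is $\sum_A\min\{\pi P_1(A),(1-\pi)P_0(A)\}$, where $A$ ranges over adjacency matrices. It lies between

$$\min(\pi,1-\pi)\{1-\mathrm{TV}(P_0,P_1)\}\qquad\text{and}\qquad\min(\pi,1-\pi).$$

We use the standard inequalities $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ and $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ [8, Chapter 2]. If $\gamma\ge\gamma_*$, the right side of (A.6) is $O_P(1)$. Since $\pi$ is bounded away from zero and one, the first inequality gives $\liminf R_n>0$. If also $\gamma>1$, the right side is $o_P(1)$. The second inequality and bounded convergence then give $R_n\to R_0$. ∎

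### Proof of Theorem 4

**(i)** Let $\lambda_e^y$ be the true logit (2) when $Y_{n+1}=y$. Since $\Delta_n=o_P(1)$, we have $\max_{e,y}|\hat\lambda_e^y-\lambda_e^y|=o_P(1)$. In the relevant range, $|\partial f(a,\lambda)/\partial\lambda|\le a+Cn^{-\gamma}$. Also $\sum_ea_e=O_P(n^{1-\gamma})$ and $X_{n+1}^\top\hat\beta=O_P(1)$. The score in (3) therefore equals

$$\sum_e\{f(a_e,\lambda_e^1)-f(a_e,\lambda_e^0)\}+o_P(n^{1-\gamma}).$$

Because the $c_{kl}$ are not all equal, one of the differences $c_{k1}-c_{k0}$ or $c_{1k}-c_{0k}$ is nonzero. Hence whp at least $cn$ pairs $e$ have $|\lambda_e^1-\lambda_e^0|\ge c$.

Given such an $\mathcal X$ and $Y_{n+1}=1$, the mean of the displayed sum is a sum of Kullback–Leibler divergences and is at least $cn^{1-\gamma}$. Given $Y_{n+1}=0$, it is at most $-cn^{1-\gamma}$. In both cases the variance is at most $Cn^{1-\gamma}$. Chebyshev's inequality proves consistency.

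**(ii)** Since $\beta=0$, the labels are fair coins independent of the attributes, and both class laws equal the law in Theorem 2. Given all labels, $F_{n+1}$ is the empirical law of a sample of size

$$N=Y_1+\dots+Y_{n+1},$$

and $N/n\to1/2$ in probability.

Given all attributes and labels, whp $E_h$ has mean $\Phi\{\phi_1PD(x_h,F_{n+1})\}$, where

$$\Phi(t)=\sum_{j\le n:\,Y_j=0}\operatorname{logit}^{-1}\big\{\omega_{10}+t+\phi_3PD(X_j,F_{n+1})+\phi_4PD(X_j,G_{n+1})\big\}.$$

On bounded sets, $(\ln\Phi)'=1+O(n^{-\gamma})$. Since $x_h$ is an atom, the link count defining $E_h$ has, whp, conditional mean of order $n^{2-\gamma}$. Its variance is at most its mean. Consequently,

$$\ln\frac{E_0}{E_1}=\{\phi_1+o(1)\}\{PD(x_0,F_{n+1})-PD(x_1,F_{n+1})\}+O_P(n^{\gamma/2-1}).$$

By Theorem 2 and the choice of $\kappa'$, this is $o_P(n^{-\kappa'})$ when $N$ is odd. When $N$ is even, its absolute value is whp at least $cn^{-\kappa}$, which is of larger order than $n^{-\kappa'}$. Thus (4) whp recovers the parity of $N$, and hence $Y_{n+1}$.

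If $\gamma>1$, node $n+1$ has a link with probability $O(n^{1-\gamma})\to0$. With the true parameters, rule (3) then agrees whp with the rule obtained by setting every $a_e=0$. The latter is a function of $\mathcal X$, which is independent of $Y_{n+1}$, so its error is exactly $1/2$. ∎

## References

[1] E. Abbe, Community detection and stochastic block models: recent developments, J. Mach. Learn. Res. 18 (177) (2018) 1–86.

[2] A. Baranwal, K. Fountoulakis, A. Jagannath, Optimality of message-passing architectures for sparse graphs, 2023, arXiv:2305.10391.

[3] C. Borgs, J. Chayes, B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, Random Structures Algorithms 19 (2001) 247–288.

[4] V. Iverson, G. Kamath, A. Mouzakis, A. Smith, Robust statistical estimators with bounded empirical sensitivity, 2026, arXiv:2605.21860.

[5] K. Nissim, S. Raskhodnikova, A. Smith, Smooth sensitivity and sampling in private data analysis, in: Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 75–84.

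[6] K. Ramsay, S. Chenouri, Differentially private depth functions and their associated medians, 2021, arXiv:2101.02800.

[7] K. Ramsay, D. Spicker, Differentially private projection-depth-based medians, 2023, arXiv:2312.07792.

[8] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[9] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[10] X. Zhang, R. Pan, G. Guan, X. Zhu, H. Wang, Logistic regression with network structure, Statist. Sinica 30 (2020) 673–693.

[11] X. Zhang, Y. Tian, G. Guan, Y.R. Gel, Depth-based classification for relational data with multiple attributes, J. Multivariate Anal. 184 (2021) 104732.

[12] Y. Zuo, Projection-based depth functions and associated medians, Ann. Statist. 31 (2003) 1460–1490.
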